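\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs}
\newcommand{\SA}{\mathcal{S}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}

\begin{document}
\title{Stable Allocations and Strongly Pigou-Dalton Criteria: A Proof from a Single Path}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Stable Allocations: A Proof from a Single Path}
\institute{}
\maketitle

\begin{abstract}
Suppose that $m$ indivisible items are allocated, with maximum total value, to $n$ agents with binary additive valuations. The main theorem of Zhu, Jin, Luo and Cao says that the optimums of every symmetric strongly Pigou-Dalton criterion are exactly the stable allocations, and that one can be found in $O(m^2n)$ time. We derive both claims from one elementary observation about a path between two agents. The proof uses no auxiliary criterion, no comparison with an optimum, no decomposition into paths and cycles, and no minimum-cost flow. The same method gives short proofs of their layer partition for indivisible items, of their characterization of the optimums for divisible items (both under binary additive valuations), and of their Chebyshev bound for indivisible items under binary submodular valuations.
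\end{abstract}

\section{Introduction}

The inequality of an allocation can be measured in many ways, among them LexiMin, Nash welfare and the Gini index. These measures share two features: they ignore the names of the agents, and they improve when a payment from a richer agent to a poorer one narrows the gap between the two. Such criteria are called symmetric and \emph{strongly Pigou-Dalton} (SPD).

Under binary valuations, these two features already determine the best allocations among those of maximum total value. Zhu, Jin, Luo and Cao~\cite{ZJLC} examine this phenomenon in three scenarios.
\begin{description}
\item[IND.] Valuations are binary additive, and items cannot be split.
\item[DIV.] Valuations are binary additive, and items can be split.
\item[IND-SUB.] Valuations are binary submodular, and items cannot be split.
\end{description}
Their main theorem \cite[Theorem~1]{ZJLC} concerns IND. It identifies the optimums with the \emph{stable} allocations, in which no chain of reallocations narrows a gap, and it finds one in $O(m^2n)$ time.

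This paper gives simpler proofs of the following known results. Throughout, criteria are symmetric and SPD, and allocations have maximum total value.
\begin{enumerate}
\item[(a)] For IND, we prove both claims of the main theorem (Theorem~\ref{thm:main}). The whole argument consists of Lemma~\ref{lem:path} and two applications of it. As by-products, an agent's income varies by at most $1$ over the optimums, and the optimums share a layer partition.
\item[(b)] For DIV, the optimums are the stable allocations, and they all have the same profile (Theorem~\ref{thm:div}). We do not revisit the algorithms of \cite{ZJLC} for DIV.
\item[(c)] For IND-SUB, one induction shows that all criteria have the same optimums and that incomes vary by at most $1$ over them (Theorem~\ref{thm:sub}).
\end{enumerate}

\begin{table}[ht]
\centering\small
\begin{tabular}{l@{\quad}l@{\quad}p{5.4cm}}
\toprule
Proof & Proved first for & Main device\\
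\midrule
Zhu et al.~\cite{ZJLC} & LexiMin & an optimum, and a decomposition of the difference into paths and cycles\\
Harvey et al.~\cite{HLLT} & a quadratic cost & a nearest optimum, and the structure of the difference graph\\
Borradaile et al.~\cite{BIM} & LexiMax & an optimum, a doubly extremal agent, and two cases\\
Bokal et al.~\cite{BBJ} & LexiMax & induction over subinstances\\
Frank, Murota~\cite{FM} & LexiMax & a chain of tight sets\\
This paper & any criterion & one path from any agent with a surplus\\
\bottomrule
\end{tabular}
\caption{Proofs that stability implies optimality. The settings differ; see the text.}\label{tab}
\end{table}

\paragraph{Related work.}
That stability implies optimality has been proved several times (Table~\ref{tab}). Harvey et al.\ \cite[Theorem~3.1]{HLLT} prove it for semi-matchings, which are the allocations of IND. Bokal et al.\ \cite[Theorem~10]{BBJ} treat the more general quasi-matchings, and Frank and Murota \cite[Section~3]{FM} treat all M-convex sets. In fair division, it is due to Barman et al.~\cite{BKV} for Nash welfare. The agreement of the criteria in IND-SUB is due to Benabbou et al.~\cite{BCIZ}.

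The proofs closest to ours are those of Harvey et al.\ and of Borradaile et al.\ \cite[Theorem~2]{BIM}. The latter concerns graph orientations, where each item is liked by two agents, and uses the same induction on the distance between two profiles. Both compare a stable allocation with an optimum of one particular criterion, and reach other criteria by a further argument. We compare it with an \emph{arbitrary} allocation, and ask only that this allocation get no worse as it approaches the stable one. Then any agent with a surplus can start the next step. No extremal choice has to be made, and all criteria are handled at once.

Lemma~\ref{lem:path} is a standard exchange property. Halpern et al.\ \cite[proof of Lemma~9]{HPPS} obtain it from a decomposition of Freeman et al.~\cite{FSVX}. Taking the result of \cite{BKV} as given, they also apply it to two optimums as we do in Theorem~\ref{thm:cheb}.

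The algorithm is that of \cite{ZJLC}, which follows Kleinberg et al.~\cite{KRT}, stated without the network. It is also essentially the Yankee Swap of Viswanathan and Zick~\cite{VZ}, from whom we take the dummy agent and the use of an exchange lemma to reach her. Our analysis needs neither a flow theorem nor an optimum to compare against: it checks stability once, at the output. Faster algorithms are known~\cite{FLN}.

\section{Preliminaries}

The agents form the set $[n]=\{1,\dots,n\}$, and there are $m$ items. Agent $i$ values a bundle $S$ at $\val_i(S)$, where $\val_i(\emptyset)=0$ and adding an item raises the value by $0$ or $1$. The valuation is \textbf{0/1-add} if $\val_i(S)$ counts the items of $S$ that $i$ \emph{likes}. It is \textbf{0/1-sub} if the gain from an item never increases as the bundle grows. A bundle $S$ is \emph{clean} for $i$ if $\val_i(S)=|S|$.

As in \cite{ZJLC}, an \emph{allocation} $\chi$ consists of disjoint clean bundles $\chi_1,\dots,\chi_n$ whose total value is as large as possible. The \emph{income} of $i$ is $h_i=|\chi_i|$, and $h=(h_1,\dots,h_n)$ is the \emph{profile} of $\chi$. The profile of $\chi'$ is always written $h'$. All profiles have the same sum.

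\begin{definition}[SPD criterion]
A \emph{criterion} $f$ assigns a real score to each profile, lower scores being better. It is always assumed \emph{symmetric}: profiles that are permutations of each other get equal scores. It is \emph{SPD} if the score strictly drops whenever two incomes $a<b$ are replaced by two incomes in the open interval $(a,b)$ and the others are kept.
\end{definition}

We write $f(\chi)$ for the score of the profile of $\chi$. An example of an SPD criterion is $\sum_i h_i^2$.

\section{Indivisible items under 0/1-add valuations}

Discard the items that nobody likes. An allocation is then any assignment of each item to an agent who likes it.

\begin{definition}[Stable allocations \cite{ZJLC}]
A pair $(i,j)$ is an \emph{edge} of $\chi$ if $j$ likes an item held by $i$. For $u\ne v$, the allocation $\chi$ admits a \emph{transfer} $u\to v$ if its edges contain a simple path from $u$ to $v$. Performing the transfer passes one item along each edge of the path. This lowers $h_u$ by $1$, raises $h_v$ by $1$ and keeps the other incomes.

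The transfer is \emph{narrowing} if $h_u\ge h_v+2$ and \emph{swapping} if $h_u=h_v+1$. An allocation is \emph{stable} if it admits no narrowing transfer. We write $\SA$ for the set of stable allocations.
\end{definition}

A narrowing transfer lowers every SPD criterion. A swapping transfer permutes the profile, so it keeps the score.

\begin{lemma}\label{lem:path}
Let $\chi,\chi'$ be any allocations and let $h'_v>h_v$. Then there is an agent $u$ with $h'_u<h_u$ such that $\chi'$ admits $v\to u$ and $\chi$ admits $u\to v$.
\end{lemma}

\begin{proof}
For each item, draw an arc from its holder in $\chi'$ to its holder in $\chi$, allowing loops. Agent $i$ has $h'_i$ outgoing and $h_i$ incoming arcs. Walk from $v$ along unused arcs until stuck, say at $u$. We have $u\ne v$, since $v$ has more outgoing than incoming arcs. So the walk has entered $u$ once more than it has left $u$, and has used all arcs out of $u$. Hence $h'_u<h_u$. Both ends of an arc like its item, so the walk follows edges of $\chi'$ and its reverse follows edges of $\chi$. Shorten it to a simple path. \qed
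\end{proof}

\begin{theorem}[{\cite[Theorem~1]{ZJLC}}]\label{thm:main}
In IND:
\begin{enumerate}
\item under every SPD criterion, the set of optimal allocations is $\SA$;
\item a stable allocation can be computed in $O(m^2n)$ time.
\end{enumerate}
\end{theorem}

\begin{proof}
1. Fix an SPD criterion $f$. An allocation outside $\SA$ is improved by a narrowing transfer, so it is not optimal.

Now let $\chi$ be stable and $\chi'$ arbitrary. We show $f(\chi)\le f(\chi')$ by induction on $\sum_i|h_i-h'_i|$. If the sum is $0$, the scores are equal. Otherwise take any $v$ with $h'_v>h_v$, and take $u$ from Lemma~\ref{lem:path}. As $\chi$ is stable and admits $u\to v$,
\begin{equation}\label{eq:chain}
h'_u+1\;\le\;h_u\;\le\;h_v+1\;\le\;h'_v .
\end{equation}
So the transfer $v\to u$ in $\chi'$ is narrowing or swapping. Performing it does not raise the score of $\chi'$, and it lowers the sum by $2$. This completes the induction.

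\medskip\noindent
2. Add a dummy agent $0$ who likes everything, and give her all the items. While she holds an item, do the following.
\begin{quote}
Among the agents $u\in[n]$ for which a transfer $0\to u$ exists, choose one of least income and perform that transfer.
\end{quote}
There is always a candidate, because each item is liked by a real agent. Each round lowers the income of $0$ by one, so there are at most $m$ rounds. A round takes $O(mn)$ time: search from $0$ in the graph that leads from each agent to her items, and from each item to the agents who like it. The incomes of real agents never decrease.

Let $\chi$ be the output. Suppose it admits a transfer $u\to v$, and let $\chi'$ be the result of that transfer. Agent $u$ holds an item, so she was chosen in some round. Let $\gamma$, with profile $g$, be the allocation just before the last such round. Then $g_u=h_u-1$, and $g_i\le h_i$ for all $i\in[n]$. Hence $h'_v>g_v$, and only agent $0$ has less in $\chi'$ than in $\gamma$. By Lemma~\ref{lem:path}, applied to $\gamma$ and $\chi'$ in the instance with the dummy agent, $\gamma$ admits $0\to v$. So $v$ was a candidate when $u$ was chosen, and
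\[
h_u-1=g_u\le g_v\le h_v .
\]
Thus the transfer is not narrowing, and $\chi$ is stable. \qed
\end{proof}

This completes the proof of the main theorem. The rest of the paper applies the same idea to structural results of \cite{ZJLC}.

\subsection{Chebyshev distance and the layer partition}

\begin{theorem}[{\cite[Theorem~2]{ZJLC}}]\label{thm:cheb}
In IND, any $\chi,\chi'\in\SA$ satisfy $|h_v-h'_v|\le1$ for every agent $v$.
\end{theorem}

\begin{proof}
Say $h'_v>h_v$, and take $u$ from Lemma~\ref{lem:path}. Stability of $\chi'$ gives $h'_v\le h'_u+1$, so equality holds throughout \eqref{eq:chain}. That is,
\begin{equation}\label{eq:swap}
h'_v=h_v+1,\qquad h_u=h'_v,\qquad h'_u=h_v .
\end{equation}
The first equation is the claim. \qed
\end{proof}

Let $\lo(i)$ and $\hi(i)$ be the least and the greatest income of $i$ over $\SA$. By Theorem~\ref{thm:cheb}, the pair $(\lo(i),\hi(i))$ has the form $(d,d)$ or $(d-1,d)$. The agents with a given pair form a \emph{layer}; these are the sets $\mathsf{layer}_d$ and $\mathsf{layer}^-_d$ of \cite{ZJLC}.

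\begin{lemma}[{\cite[Lemma~2]{ZJLC}}]
In IND, each item goes to the same layer in all stable allocations.
\end{lemma}

\begin{proof}
We claim that for every $\chi\in\SA$ and every agent $v$,
\begin{align*}
\hi(v)&=\max\{h_u : u=v\text{ or $\chi$ admits }u\to v\},\\
\lo(v)&=\min\{h_u : u=v\text{ or $\chi$ admits }v\to u\}.
\end{align*}
A transfer $u\to v$ with $h_u>h_v$, or $v\to u$ with $h_u<h_v$, must be swapping. Its result is stable by Theorem~\ref{thm:main} and gives $v$ the income $h_u$. Conversely, let $\chi'\in\SA$. If $h'_v>h_v$, then by \eqref{eq:swap} the allocation $\chi$ admits some $u\to v$ with $h_u=h'_v$. If $h'_v<h_v$, exchanging the roles of $\chi$ and $\chi'$ shows that $\chi$ admits some $v\to u$ with $h_u=h'_v$. This proves the claim.

By these formulas, neither $\hi$ nor $\lo$ decreases along an edge of a stable allocation. If an item is held by $i$ in $\chi\in\SA$ and by $j$ in $\chi'\in\SA$, then $(i,j)$ is an edge of $\chi$ and $(j,i)$ is an edge of $\chi'$. So $i$ and $j$ lie in the same layer. \qed
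\end{proof}

\section{Divisible items under 0/1-add valuations}

An allocation $\chi$ now gives agent $i$ a share $x_{io}\ge0$ of item $o$. Here $\sum_i x_{io}=1$, and $x_{io}=0$ unless $i$ likes $o$. The incomes are $h_i=\sum_o x_{io}$. A pair $(i,j)$ is an edge if $j$ likes an item $o$ with $x_{io}>0$.

A transfer $u\to v$ passes an amount $\Delta>0$ along a simple path, and it is \emph{narrowing} if $h_u-\Delta\ge h_v+\Delta$. Such a transfer lowers every SPD criterion. Since $\Delta$ may be taken arbitrarily small, $\chi$ is \emph{stable} (has no narrowing transfer) exactly when $h_u\le h_v$ for all its transfers $u\to v$.

\begin{theorem}[{\cite[Theorem~3, Claim~1, and Theorem~4]{ZJLC}}]\label{thm:div}
In DIV, stable allocations exist, they are exactly the optimums of every SPD criterion, and they all have the same profile.
\end{theorem}

\begin{proof}
Optimums are stable, as before. In particular a stable allocation exists, since $\sum_i h_i^2$ attains its minimum on the compact set of allocations. The remaining claims follow once we show that $f(\chi)<f(\chi')$ whenever $f$ is SPD, $\chi$ is stable and $h'\ne h$.

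Put $\delta_{io}=x'_{io}-x_{io}$ and $\delta_i=h'_i-h_i$. Draw an arc of weight $|\delta_{io}|$ from $i$ to $o$ if $\delta_{io}>0$, and from $o$ to $i$ if $\delta_{io}<0$. The outgoing weight minus the incoming weight is $\delta_i$ at agent $i$ and $0$ at each item. Take any $v$ with $\delta_v>0$. No arc leaves the set of vertices reachable from $v$, so this set contains an agent $u$ with $\delta_u<0$.

Take a simple path from $v$ to $u$, and let $\Delta$ be the least of $\delta_v$, $-\delta_u$ and the weights on the path. The path gives a transfer $v\to u$ of amount $\Delta$ in $\chi'$, and its reverse gives a transfer $u\to v$ in $\chi$. Therefore
\[
h'_u+\Delta\le h_u\le h_v\le h'_v-\Delta ,
\]
and the transfer in $\chi'$ is narrowing. Performing it turns at least one of the numbers $\delta_{io},\delta_i$ into zero, and those already zero stay so. Repeating the step, we reach the profile $h$ after finitely many narrowing transfers. Hence $f(\chi)<f(\chi')$. \qed
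\end{proof}

\begin{remark}
The proof does not assume that $f$ is continuous or that it attains a minimum.
\end{remark}

\section{Indivisible items under 0/1-sub valuations}

Subsets of clean bundles are clean, since each item adds at most $1$ to the value. Moreover, if $X,Y$ are clean for $i$ and $|X|<|Y|$, then $X\cup\{o\}$ is clean for some $o\in Y\setminus X$. Otherwise submodularity would give $|Y|\le\val_i(X\cup Y)=\val_i(X)=|X|$.

The next lemma replaces Lemma~\ref{lem:path}. Its sequence of moves is the one used in \cite{BCIZ,ZJLC,VZ}. We write $e_i$ for the $i$-th unit vector.

\begin{lemma}\label{lem:sub}
In IND-SUB, let $\chi,\chi'$ be any allocations and let $h'_v>h_v$. Then there is an agent $u$ with $h'_u<h_u$ such that $h+e_v-e_u$ is the profile of an allocation.
\end{lemma}

\begin{proof}
Start from $\chi$, with $w=v$. While $w$ holds fewer than $h'_w$ items, let her take a further item of $\chi'_w$ that keeps her bundle clean. This item comes from another agent, because the total value is already maximum. That agent becomes the new $w$. At all times the profile is $h+e_v-e_w$.

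An item moves only to its holder in $\chi'$, so it moves at most once. The process therefore stops, at some $w=u$ holding at least $h'_u$ items. We have $u\ne v$ because $h_v<h'_v$. Thus $h_u-1\ge h'_u$. \qed
\end{proof}

\begin{theorem}[{\cite{BCIZ} and \cite[Theorem~5]{ZJLC}}]\label{thm:sub}
In IND-SUB, let $\chi$ and $\chi'$ be optimal under SPD criteria $f$ and $f'$, respectively. Then $h$ is a permutation of $h'$, and $|h_i-h'_i|\le1$ for all $i$. In particular, all SPD criteria have the same optimums.
\end{theorem}

\begin{proof}
We use induction on $\sum_i|h_i-h'_i|$. Suppose that $D=\{i:h_i\ne h'_i\}$ is nonempty, and let $d$ be the least of the numbers $h_i,h'_i$ with $i\in D$. By symmetry, assume $d=h_v$ with $v\in D$. Then $h'_v>h_v$, so Lemma~\ref{lem:sub} gives an agent $u\in D$ and a profile $g=h+e_v-e_u$. Now
\[
d+1\le h'_u+1\le h_u\le h_v+1=d+1 ,
\]
where the last inequality holds because otherwise $f(g)<f(h)$. So equality holds throughout. It follows that $g$ is a permutation of $h$, and hence is optimal under $f$.

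Since $g$ is closer to $h'$ than $h$ is, the induction hypothesis applies to $g$ and $h'$. It shows that $h$ is a permutation of $h'$, and that $h_i\le g_i\le h'_i+1$ for $i\ne u$. As $h_u=h'_u+1$, we have $h_i\le h'_i+1$ for all $i$.

Finally, $h$ and $h'$ are permutations of each other and agree outside $D$, so $h'$ also takes the value $d$ on $D$. The argument can thus be repeated with the roles exchanged, giving $h'_i\le h_i+1$ for all $i$. \qed
\end{proof}

\section*{Summary}

For indivisible items under 0/1-add valuations, two allocations with different profiles share a path that is a transfer of one and, reversed, a transfer of the other. If one allocation is stable, this path brings the other closer to its profile at no cost under any symmetric SPD criterion. The same lemma shows that always serving the poorest reachable agent produces a stable allocation. These two observations prove the main theorem of \cite{ZJLC}, and variants of the first handle divisible items and 0/1-sub valuations.

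\end{document}
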